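# Pure Exploration with Unknown Post-Action Context: Optimal Sample Complexity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification (BAI) when each of $n$ actions produces one of $k$ post-action contexts, and the context determines the reward distribution. Shahverdikondori et al. attain the optimal sample complexity $T^*\ln(1/\delta)$ as $\delta\to0$ when the context probabilities are known and positive. When they are unknown, the set of alternative instances is non-convex, and existing algorithms either call an optimization oracle or lose an instance-dependent factor.

We give a polynomial-time algorithm that attains the exact constant $T^*$, whether or not the probabilities are known, and without positivity. For Gaussian or Bernoulli rewards with means in $[0,1]$, its expected sample complexity at every $\delta$ is at most
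$$T^*\Big[\ln(1/\delta)+\tilde O\big(\sqrt{(n+k)\ln(1/\delta)}+n+k\big)\Big].$$
The asymptotic rate is therefore reached once $\ln(1/\delta)$ exceeds $n+k$ by logarithmic factors, although the model has about $nk$ parameters. We prove that, with unknown probabilities, no algorithm reaches it on all instances when $\ln(1/\delta)\ll n+k$.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly selects an action and observes a random reward. In *fixed-confidence* BAI, the learner must name the action of highest mean with error probability at most $\delta$, using as few rounds as possible. As $\delta\to0$, the best possible expected number of rounds is $T^*\ln(1/\delta)$. The characteristic time $T^*$ is determined by a game between sampling proportions and alternative instances [GK16].

Shahverdikondori, Abouei, Rezaeimoghadam and Kiyavash [SARK25] introduced BAI with *post-action context*. An action $X$ generates an observed context $Z$, and in their *separator* setting the law of the reward $Y$ depends on $Z$ alone. Their main result (Theorem 3.3) is an asymptotically optimal algorithm for this setting. It requires the matrix $\mathcal A$ of context probabilities to be known and positive, and it gives no bound at a fixed $\delta$. They leave open the design of an efficient algorithm for unknown $\mathcal A$, where the alternatives are defined by a bilinear inequality.

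**Motivating Example.** A help desk compares several automated routing policies $X$. Each policy sends a request to a team $Z$, and customer satisfaction $Y$ depends on the team. The routing probabilities of a new policy are unknown before deployment, and many are zero. Ratings of a team can still be pooled across policies.

**Comparison to closely related work.** The closest result is by Abouei, Shahverdikondori, Emamjomeh and Kiyavash [ASEK26], who treat unknown positive $\mathcal A$ and exponential-family rewards with means in $(0,1)$. They prove asymptotic optimality given an oracle for the non-convex allocation problem, and they implement the oracle when $k=2$ or the reward means are known. For $k\ge3$, they show that the alternative set need not be a finite union of convex sets and that its convex hull can contain the true instance. Their efficient relaxation loses an instance-dependent factor $\rho$, which tends to one on a class of small-gap Gaussian instances.

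| Algorithm | $\mathcal A$ | Positivity | Guarantee | Computation |
|---|---|---|---|---|
| [SARK25] | known | required | constant $T^*$ as $\delta\to0$ | convex programs |
| [ASEK26], exact | unknown | required | constant $T^*$ as $\delta\to0$ | non-convex oracle |
| [ASEK26], relaxed | unknown | required | constant $\rho T^*$ as $\delta\to0$ | convex programs |
| This paper | either | not required | constant $T^*$, bound at every $\delta$ | polynomial time |

Appendix A discusses further work and the origin of our tools.

**Contributions.** We give a polynomial-time algorithm with the optimal leading constant and a remainder that depends on the instance only through $T^*$ and $n+k$ (Theorem 3.4). It rests on rounding the alternatives to the paths of a small layered graph, over which we can minimize and run exponential weights exactly. We show that the scale $n+k$ is optimal up to logarithms for unknown $\mathcal A$ (Theorem 3.1). We also treat unbounded Gaussian means (Theorem 4.1). This yields the guarantee of [SARK25, Theorem 3.3] with a convergence rate and without positivity, and extends it to unknown $\mathcal A$.

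## 2 Preliminaries and Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\Delta^{k-1}$ for the set of probability vectors on $[k]$. The Kullback–Leibler divergence is $d(\cdot,\cdot)$, with reward distributions identified by their means, and $d_B$ is its Bernoulli case. The letters $c,C$ denote universal positive constants that may change between lines. Throughout, $n,k\ge2$ and
$$m=n+k,\qquad L=\ln(1/\delta).$$

**Best arm identification with post-action context.** An instance is a pair $(\mu,\mathcal A)$, where $\mathcal A$ has columns $\mathcal A_1,\dots,\mathcal A_n\in\Delta^{k-1}$. In round $t$ the learner selects $X_t\in[n]$, then observes $Z_t\sim\mathcal A_{X_t}$ and a reward $Y_t$ of mean $\mu_{Z_t}$. The best arm $i^*$ maximizes $\mathcal A_x^\top\mu$, and $\Delta_{\min}$ is the smallest gap between its mean and that of another arm. An algorithm with stopping time $\tau$ and recommendation $\hat i$ is *$\delta$-correct* if $P(\tau<\infty,\hat i\ne i^*)\le\delta$ on every instance.

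After round $t$, the arm and context counts are $N^X_x(t)$ and $N^Z_j(t)$. The empirical context distribution of arm $x$ is $\hat{\mathcal A}_x(t)$. The average reward in context $j$, projected onto $[0,1]$, is $\hat\mu_j(t)$. Before the first relevant observation, these estimates are the uniform distribution and $1/2$. If $\mathcal A$ is known, we set $\hat{\mathcal A}=\mathcal A$.

**Summary of Assumptions.** The best arm is unique. Rewards are either unit-variance Gaussian or Bernoulli, and the family is known. Except in Section 4, $\mu\in[0,1]^k$. The matrix $\mathcal A$ may contain zeros and is either known or unknown. Running time counts arithmetic operations on reals, including $\exp$, $\ln$ and integer parts.

### 2.1 General Lower Bound

A *challenge* to arm $a$ is a tuple $g=(i,p,q,\lambda)$ with
$$i\ne a,\qquad p,q\in\Delta^{k-1},\qquad \lambda\in[0,1]^k,\qquad q^\top\lambda\ge p^\top\lambda .$$
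It proposes the reward means $\lambda$ and the context distributions $p$ and $q$ for arms $a$ and $i$. If $\mathcal A$ is known, we require $p=\mathcal A_a$ and $q=\mathcal A_i$. Let $\mathcal C_a$ be the set of challenges to $a$, and define
$$D_g(x,z)=\mathbb 1_{\{x=a\}}d(\mathcal A_a,p)+\mathbb 1_{\{x=i\}}d(\mathcal A_i,q)+d(\mu_z,\lambda_z),\qquad D_g(x)=\sum_z\mathcal A_{z,x}D_g(x,z).$$
The characteristic time is given by
$$\frac1{T^*}=\max_{w\in\Delta^{n-1}}\ \inf_{g\in\mathcal C_{i^*}}\ \sum_x w_xD_g(x),\tag{1}$$
where the infimum is over challenges with all $D_g(x)$ finite. The objective is upper semicontinuous, so a maximizer $w^*$ exists. The value of $T^*$ depends on whether $\mathcal A$ is known.

**Proposition 2.1.** *We have $1\le T^*\le36n/\Delta_{\min}^2$. If $\delta<1/2$, and $\mathcal A$ is unknown or has distinct columns, every $\delta$-correct algorithm satisfies $\mathbb E[\tau]\ge T^*d_B(\delta,1-\delta)$.*

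The second statement is the lower bound of [SARK25, ASEK26] in our notation. Recall that $d_B(\delta,1-\delta)\sim L$ as $\delta\to0$.

## 3 Separator Context with Bounded Means

### 3.1 Lower Bound

When $\mathcal A$ is unknown, Proposition 2.1 cannot be matched on all instances until $L$ is of order $n+k$.

**Theorem 3.1 (Finite-Confidence Lower Bound).** *Let $\mathcal A$ be unknown, $k\ge3$ and $6\le L\le(n+k)/2$. For either reward family and every $\delta$-correct algorithm, there is an instance with $T^*\le C(n+k)^2$ on which*
$$\mathbb E[\tau]\ \ge\ c\Big(\frac{n+k}{L}\Big)^{1/3}\,T^*L .$$

The proof (Appendix C) has two constructions. One hides a single informative arm among many. The other spreads a weak correlation between context probabilities and reward means over many contexts.

### 3.2 Learning Algorithm

Set $\epsilon=\min\{1/8,\sqrt{m/L}\}$. For $T=1,2,4,\dots$, *epoch $T$* consists of rounds $T,\dots,2T-1$. Its parameters are
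$$M=8mT,\qquad \ell=\ln M,\qquad \beta=32\ell^3 .$$

**Grid of Challenges.** Each epoch uses a finite set $\mathcal G_a\subset\mathcal C_a$ in which every $\lambda_j$ belongs to $\{1/M,\dots,(M-1)/M\}$.

- If $\mathcal A$ is unknown, $\mathcal G_a$ contains all such challenges for which the entries of $p$ and $q$ are positive multiples of $1/M$.
- If $\mathcal A$ is known, it contains all such challenges with $\sum_j\lfloor Mv_j\lambda_j\rfloor\ge0$. Here $v=(\mathcal A_i-\mathcal A_a)/\|\mathcal A_i-\mathcal A_a\|_1$, with $v=0$ for equal columns.

In both cases $|\mathcal G_a|\le nM^{3k}$. The next lemma says that this set is fine enough and has a short description.

**Lemma 3.2.** *Fix an epoch $T$ and an arm $a$.*

*(i) For every $(i,p,q,\lambda)\in\mathcal C_a$ there is $(i,p',q',\lambda')\in\mathcal G_a$ such that, for all $u\in\Delta^{k-1}$, $y\in[0,1]$ and $j\in[k]$,*
$$d(u,p')\le d(u,p)+\tfrac1T,\qquad d(u,q')\le d(u,q)+\tfrac1T,\qquad d(y,\lambda'_j)\le d(y,\lambda_j)+\tfrac1T .$$

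*(ii) For each $i$, the elements of $\mathcal G_a$ with first entry $i$ correspond bijectively to the source-to-sink paths of an explicit layered graph with $O(kM^7)$ edges. The $j$-th edge of a path determines $(p_j,q_j,\lambda_j)$.*

**Stopping Rule.** For a challenge $g=(i,p,q,\lambda)$ to $a$, let
$$\hat\Lambda_t(g)=N^X_a(t)\,d(\hat{\mathcal A}_a(t),p)+N^X_i(t)\,d(\hat{\mathcal A}_i(t),q)+\sum_jN^Z_j(t)\,d(\hat\mu_j(t),\lambda_j),$$
where a term with count zero is zero. Using the grid of the current epoch, we stop at the first $t$ for which
$$\max_a\min_{g\in\mathcal G_a}\hat\Lambda_t(g)\ >\ \hat c_t(\delta):=\frac{L+8k\ln(M/\epsilon)}{1-\epsilon},\tag{2}$$
and we recommend a maximizing arm. The inner minimum is a shortest-path problem.

**Lemma 3.3.** *With any sampling rule, the stopping rule (2) is $\delta$-correct.*

**Sampling Rule.** An epoch begins with a *pilot*, which selects a candidate arm $a$. Let $b=\lfloor\epsilon T/(m\ell)\rfloor$. If $b=0$, set $a=1$. Otherwise perform two steps.

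- **(P1)** For $x=1,\dots,n$, pull $x$ in blocks of $b$ rounds until a block increases $\Phi=\sum_j\ln(1+N_j^Z)$ by less than $1$. Let $\tilde\mu$ be the value of $\hat\mu$ after all these blocks. For Bernoulli rewards, project its entries onto $[1/M,1-1/M]$.
- **(P2)** Pull each arm $x$ another $b$ times. Let $\tilde{\mathcal A}_x$ be the empirical distribution of these $b$ contexts, or $\mathcal A_x$ if it is known. Choose $a\in\arg\max_x\tilde{\mathcal A}_x^\top\tilde\mu$.

Since $0\le\Phi\le k\ell$ throughout the epoch, the pilot takes at most $b(2n+k\ell)\le\epsilon T$ rounds.

The remaining rounds are *game rounds*, in which a learner over challenges plays against a learner over arms. In round $t$, using the counts after round $t-1$, define the bonuses
$$B^X_x=\frac{k\beta}{\epsilon(N_x^X+1)},\qquad B^Z_z=\frac{\beta}{\epsilon(N^Z_z+1)} .$$
Let $\hat D_g$ be $D_g$ with $(\mu,\mathcal A)$ replaced by the estimates after round $t-1$. The score of $g=(i,p,q,\lambda)\in\mathcal G_a$ is
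$$U_t(g;x,z)=\hat D_g(x,z)+\mathbb 1_{\{x\in\{a,i\}\}}\min\{B_x^X,2\ell\}+\min\{B_z^Z,2\ell\}.$$
Each divergence appearing here is at most $2\ell$, so $0\le U_t\le8\ell$. With sums over the earlier game rounds of the epoch, put
$$\pi_t(g)\propto\exp\Big(-\frac{\epsilon}{8\ell}\sum_{s}U_s(g;X_s,Z_s)\Big),\qquad \nu_t(x)\propto\exp\Big(\frac{\epsilon}{8\ell n}\sum_s\hat r_s(x)\Big).\tag{3}$$
Draw $X_t$ from $w_t=(1-\epsilon)\nu_t+\epsilon/n$, observe $(Z_t,Y_t)$, and set
$$r_t=\sum_{g\in\mathcal G_a}\pi_t(g)\,U_t(g;X_t,Z_t),\qquad \hat r_t(x)=\frac{r_t\,\mathbb 1_{\{X_t=x\}}}{w_t(x)}.\tag{4}$$

> **Algorithm 1: Path Weights and Stop (PWS)**
>
> **Input:** $\delta$, and $\mathcal A$ if it is known.
>
> **For** $T=1,2,4,\dots$:
> 1. Run the pilot to obtain a candidate $a$.
> 2. Until round $2T-1$, play game rounds on $\mathcal G_a$ according to (3)–(4).
>
> After every round, stop if (2) holds.
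>
> **Output:** a maximizing arm in (2).

**Theorem 3.4 (Separator Upper Bound).** *For every $\delta\in(0,1)$, either reward family, and known or unknown $\mathcal A$, Algorithm 1 is $\delta$-correct. Round $t$ takes $O(n^2k(n+k)^7t^7)$ operations. On every instance,*
$$\mathbb E[\tau]\ \le\ T^*\Big[L+C\big(\sqrt{(n+k)L}+n+k\big)\ln^5\!\big((n+k)T^*(1+L)\big)\Big].$$

In particular, $\limsup_{\delta\to0}\mathbb E[\tau]/L\le T^*$. More precisely, $\mathbb E[\tau]\le(1+o(1))T^*L$ along any sequence of problems with $L/(m\ln^{10}(mT^*))\to\infty$. By Theorem 3.1, when $\mathcal A$ is unknown and $L/m\to0$, no algorithm achieves even a bounded ratio on all instances with $T^*\le Cm^2$.

By Proposition 2.1 and Markov's inequality, with probability at least $0.99$ the *entire run* takes time polynomial in $n$, $k$, $1/\Delta_{\min}$ and $\ln(1/\delta)$.

The remainder involves $n+k$ rather than $nk$ for two reasons. The learner over arms receives one scalar per round, so its regret scales with $n$. A challenge involves only two columns of $\mathcal A$, so the estimation error charged to it scales with $k$.

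## 4 Separator Context with Unbounded Means

We now allow Gaussian means $\mu\in\mathbb R^k$, as in [SARK25]. Challenges have $\lambda\in\mathbb R^k$, and $T^*$ is again defined by (1). For known $\mathcal A$, minimizing over $\lambda$ gives the characteristic time of that paper:
$$\frac1{T^*}=\max_{w}\min_{i\ne i^*}\frac{\big((\mathcal A_{i^*}-\mathcal A_i)^\top\mu\big)^2}{2\sum_j(\mathcal A_{j,i^*}-\mathcal A_{j,i})^2/(\mathcal Aw)_j}.$$

We make three changes to Algorithm 1. In epoch $T$, let $J_T=[-\sqrt\ell,\sqrt\ell]$.

1. Project the average rewards onto $J_T$.
2. Map the vectors $\lambda$ in $\mathcal G_a$ by the increasing affine bijection $[0,1]\to J_T$. This preserves the inequality $q^\top\lambda\ge p^\top\lambda$.
3. Add to $\mathcal G_a$ all *boundary tuples*. In these, $i,p,q$ range as before, each $\lambda_j$ is the image of a point of $\{0,1/M,\dots,1\}$, and some $|\lambda_j|=\sqrt\ell$. No inequality is imposed on them.

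**Theorem 4.1 (Upper Bound for Unbounded Means).** *For known or unknown $\mathcal A$, the modified algorithm is $\delta$-correct and has the per-round cost of Theorem 3.4. If each context has positive probability under at least one arm, then for all $\delta\in(0,1)$,*
$$\mathbb E[\tau]\le T^*L+C_{\mu,\mathcal A}\sqrt{1+L}\,\ln^5(2+L),$$
*where $C_{\mu,\mathcal A}<\infty$ depends only on the instance.*

When $\mathcal A$ is known, contexts that never occur can be deleted, so the condition is no restriction. The constant supplied by our proof can be exponential in the instance parameters.

## 5 Conclusion

The non-convexity caused by unknown context probabilities does not prevent a polynomial-time algorithm from attaining the optimal sample complexity. For bounded means, the asymptotic rate takes effect at $\ln(1/\delta)\approx n+k$ in the worst case, up to logarithms.

The polynomial has high degree, so this is a complexity result, and we report no experiments. We do not treat other exponential families, and we have not shown that the term $\sqrt{(n+k)L}$ is necessary when $L\gg n+k$.

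# Appendix

Appendix A continues the discussion of related work. Appendices B and C prove the lower bounds, and Appendices D and E prove the upper bounds.

## A Further Discussion on Related Work

**Pure exploration as a game.** Running no-regret learners on optimistic estimates of the lower-bound game is due to [DKM19]. That work and [PBC25] give finite-confidence bounds for bandits with one-parameter arms, given an optimization oracle over alternatives. Posterior sampling of alternatives is combined with an online learner for linear bandits in [LJJ23], and [KJ26] combines posterior sampling with online learning in tabular MDPs. Non-convex alternative sets in MDPs were pointed out in [AP21]. We know of no result in this line that gives, for our problem, the exact constant together with polynomial bounds on the remainder and the total running time.

**Mediator feedback.** In [PMR23] the target is the best context rather than the best action, so the answer does not depend on $\mathcal A$.

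**Tools.** The updates (3) are Hedge [FS97] and EXP3 [ACFS02]. Running Hedge on paths is the method of [TW03], and our graph is a knapsack-type dynamic program. Selecting a candidate and then verifying it follows [Kar16]. The function $\Phi$ is a diagonal form of the elliptical potential [APS11]. Lemma D.1 is a variant of the comparison between KL and Hellinger distances [BM98], and Lemma D.3 uses the conditioning argument of [Csi84]. The paired contexts in Appendix C adapt [Pan08]. Search costs at moderate confidence were studied in [SJR17].

## B Proof of Proposition 2.1

The challenge $(i,\mathcal A_{i^*},\mathcal A_i,\frac12\mathbf 1)$ has $D_g\le\ln2$, so $T^*\ge1$.

For an allocation $N\in(0,\infty)^n$, call $\sum_xN_xD_g(x)$ the *cost* of $g$. By (1), if no challenge to $i^*$ has cost below $1$, then $T^*\le\sum_xN_x$. Write $\|v\|_{\mathcal A_x}^2=\sum_j\mathcal A_{j,x}v_j^2$. Both reward families satisfy $d(y,y')\ge(y-y')^2/2$. Hence a cost below $1$ implies
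$$d(\mathcal A_{i^*},p)<1/N_{i^*},\qquad d(\mathcal A_i,q)<1/N_i,\qquad \|\lambda-\mu\|_{\mathcal A_x}^2<2/N_x\ \text{ for all }x.\tag{5}$$
Pinsker's inequality and Cauchy–Schwarz then give
$$|p^\top\lambda-\mathcal A_{i^*}^\top\mu|<3/\sqrt{N_{i^*}},\qquad |q^\top\lambda-\mathcal A_i^\top\mu|<3/\sqrt{N_i}.\tag{6}$$
For $N_x=36/\Delta_{\min}^2$, this contradicts $q^\top\lambda\ge p^\top\lambda$. So $T^*\le36n/\Delta_{\min}^2$.

For the lower bound, suppose $\mathbb E[\tau]<\infty$. Let $(\lambda,\mathcal B)$ be an instance whose best arm is not $i^*$. The transportation inequality [KCG16, Lemma 1] gives
$$\sum_x\mathbb E[N_x^X(\tau)]\Big(d(\mathcal A_x,\mathcal B_x)+\sum_j\mathcal A_{j,x}d(\mu_j,\lambda_j)\Big)\ge d_B(\delta,1-\delta).$$

Every challenge, completed by the other columns of $\mathcal A$, is a limit of such instances. To see this, first shrink $\lambda$ slightly toward $\frac12\mathbf 1$. If $\mathcal A$ is unknown, also mix $p$ and $q$ with the same small amount of the uniform distribution, and if $p=q$, move a little mass of $q$ to a largest coordinate of $\lambda$. Now $p\neq q$, and a small step of $\lambda$ along $q-p$ makes the inequality strict. A generic perturbation removes any remaining ties.

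By continuity, $\sum_x\mathbb E[N^X_x(\tau)]D_g(x)\ge d_B(\delta,1-\delta)$ for every challenge with finite $D_g$. Dividing by $\mathbb E[\tau]$ and using (1) proves the bound. This argument also applies to Gaussian means in $\mathbb R^k$. ∎

Conversely, every alternative instance yields a challenge of no greater cost. So (1) agrees with the characteristic times of [SARK25, ASEK26] in their respective models.

## C Proof of Theorem 3.1

We use three facts. First, for both families and $0<\alpha\le1/4$,
$$d(\tfrac12+\alpha,\tfrac12-\alpha)=d(\tfrac12-\alpha,\tfrac12+\alpha)\le16\alpha^2.$$

Second, write $p_j-u_j=2\sqrt{u_j}(\sqrt{p_j}-\sqrt{u_j})+(\sqrt{p_j}-\sqrt{u_j})^2$ with $u=\mathcal A_x$. Since $\|\sqrt p-\sqrt u\|_2^2\le d(u,p)$, every vector $v$ satisfies
$$|(p-\mathcal A_x)^\top v|\le2\sqrt{d(\mathcal A_x,p)}\,\|v\|_{\mathcal A_x}+d(\mathcal A_x,p)\|v\|_\infty .\tag{7}$$

Third, let $P_+$ and $P_-$ be the laws of the first $t$ rounds under mixtures of instances with best arm $1$ and best arm $2$, respectively. Then
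$$d(P_+,P_-)\le L/8\quad\Longrightarrow\quad P_+(\tau>t)\ge1/2.\tag{8}$$
Indeed, $E=\{\tau\le t,\hat i=1\}$ has $P_-(E)\le\delta$, so data processing gives $P_+(E)L-\ln2\le L/8$. As $L\ge6$, we get $P_+(\tau\le t)\le1/4+\delta\le1/2$.

Below, $K$ is a sufficiently large universal constant. Unused contexts have probability zero and mean zero.

### C.1 The case $n\ge k$

Here $n\ge m/2\ge L\ge6$. Put $\alpha=\frac14(L/n)^{1/3}$. The instance $\theta_0$ has
$$\mu=(\tfrac12,\tfrac12+\alpha,0),\quad\mathcal A_1=(1-\tfrac\alpha n,\tfrac\alpha n,0),\quad\mathcal A_2=(1,0,0),\quad\mathcal A_x=(0,0,1)\ \ (x\ge3).$$
For $h\ge3$, the instance $\theta_h$ differs only in that $\mathcal A_h=(0,\frac1n,1-\frac1n)$. Arm 1 is best in all these instances.

*Characteristic time of $\theta_h$.* Allocate $Kn/\alpha^2$ to each of arms $1,2,h$, and $K$ to every other arm. Suppose a challenge has cost below $1$. By (6), it has $i=2$. Put $v=\lambda-\lambda_1\mathbf 1$. Applying (5) to arms $2$ and $h$ gives $v_2\in[\alpha/2,2\alpha]$. Hence
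$$(\mathcal A_1-\mathcal A_2)^\top v\ge\frac{\alpha^2}{2n},\qquad\|v\|_{\mathcal A_1}\le\frac{2\alpha}{\sqrt n},\qquad\|v\|_{\mathcal A_2}=0,\qquad\|v\|_\infty\le1 .$$
By (5) and (7), replacing $\mathcal A_1,\mathcal A_2$ by $p,q$ changes the first quantity by at most $C\alpha^2/(n\sqrt K)$. Thus $(p-q)^\top\lambda=(p-q)^\top v>0$, a contradiction. So $T^*(\theta_h)\le Cn/\alpha^2\le Cm^2$.

*Stopping time.* Let $t=\lfloor n^2/8\rfloor$. Changing $\mu_2$ to $\frac12-\alpha$ in $\theta_0$ makes arm 2 best. The divergence per round is at most $16\alpha^3/n=L/(4n^2)$. By (8), $P_{\theta_0}(\tau>t)\ge1/2$.

Under $\theta_0$, some arm $h\ge3$ is pulled at most $t/(n-2)$ times in expectation during the first $t$ rounds. Couple $\theta_0$ and $\theta_h$ so that each pull of $h$ separates the two runs with probability $1/n$. They separate by round $t$ with probability at most $t/(n(n-2))\le1/4$. Therefore
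$$\mathbb E_{\theta_h}[\tau]\ge n^2/32\ge c\,n\alpha^2\,T^*(\theta_h)\ge c\,m^{1/3}L^{2/3}\,T^*(\theta_h).$$

### C.2 The case $k>n$

Here $k\ge m/2\ge L$. Put $k'=\lfloor(k-1)/2\rfloor$ and $\alpha=1/(4\sqrt m)$. We use contexts $(j,e)\in[k']\times\{\pm1\}$ and one further context of mean zero, which arms $x\ge3$ always produce. For $\omega\in\{\pm1\}^{k'}$ and $\kappa\in\{\pm1\}$, set
$$\mathcal A_{(j,e),1}=\frac{1/2+\alpha\omega_je}{k'},\qquad\mathcal A_{(j,e),2}=\frac1{2k'},\qquad\mu_{(j,e)}=\frac12+\kappa\alpha\omega_je .$$
Arms 1 and 2 have means $\frac12+2\kappa\alpha^2$ and $\frac12$.

*Characteristic time for $\kappa=1$.* Allocate $K/\alpha^2$ to each of arms 1 and 2, and $K$ to every other arm. By (6), a challenge of cost below $1$ has $i=2$. Put $v=\lambda-\frac12\mathbf 1$. By (5), $\|v\|_{\mathcal A_1}$ and $\|v\|_{\mathcal A_2}$ are at most $2\alpha$. Moreover, $|\mathcal A_1-\mathcal A_2|=2\alpha\mathcal A_2$ entrywise. Thus (5) and (7) bound each of
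$$|(p-\mathcal A_1)^\top v|,\qquad|(q-\mathcal A_2)^\top v|,\qquad|(\mathcal A_1-\mathcal A_2)^\top(\lambda-\mu)|$$
by $C\alpha^2/\sqrt K$. The true gap is $2\alpha^2$, so $(p-q)^\top\lambda>0$, a contradiction. Hence $T^*\le C/\alpha^2\le Cm$.

*Stopping time.* Draw $\omega$ uniformly, and reveal $t$ observations from each of arms 1 and 2. These suffice to simulate $t$ rounds of the algorithm. The indices $j$ in these observations are uniform regardless of $(\omega,\kappa)$. Condition on them, and let $n_j$ be the number of observations with index $j$. Data with different indices are then independent.

Replace each reward $Y$ in context $(j,e)$ by $\frac12+e(Y-\frac12)$. Given $\omega_j$, the signs $e$ observed at index $j$ have a law $F_{\omega_j}$. Independently, the transformed rewards have a law $G_{\kappa\omega_j}$. Let $\mathcal J(P,P')=d(P,P')+d(P',P)$. Both $\mathcal J(F_+,F_-)$ and $\mathcal J(G_+,G_-)$ are at most $32\alpha^2n_j$.

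Write $F_\pm=(1\pm f)F$ and $G_\pm=(1\pm f')G$, where $F$ and $G$ are the equal-weight mixtures. Averaging over $\omega_j$, the data at index $j$ have law $(1+\kappa ff')\,F\otimes G$. The value of $\mathcal J$ between these two laws is
$$4\,\mathbb E[ff'\operatorname{artanh}(ff')]\le4\,\mathbb E_F[f\operatorname{artanh}f]\ \mathbb E_G[f'\operatorname{artanh}f']=\tfrac14\mathcal J(F_+,F_-)\mathcal J(G_+,G_-)\le256\alpha^4n_j^2 .$$
Here we used $\operatorname{artanh}(yy')\le y\operatorname{artanh}y'\le\operatorname{artanh}y\,\operatorname{artanh}y'$ for $y,y'\in[0,1)$.

Since $\mathbb E\sum_jn_j^2\le2t+4t^2/k'$, we obtain $d(P_+,P_-)\le256\alpha^4(2t+4t^2/k')$. This is at most $L/8$ for $t=\lfloor c\sqrt{k'L}/\alpha^2\rfloor$ with $c$ small. By (8), some $\omega$ with $\kappa=1$ satisfies
$$\mathbb E[\tau]\ge(t+1)/2\ge c\,T^*\sqrt{kL}\ge c\,T^*m^{1/3}L^{2/3}.\qquad∎$$

## D Proofs of Section 3.2

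We generate observations from independent i.i.d. sequences: one sequence of contexts for each arm and one sequence of rewards for each context. Let $\bar{\mathcal A}_{x,N}$ and $\bar Y_{j,N}$ be the empirical distribution and the average of their first $N$ terms. The method of types [CT06, Theorem 11.2.1] and the Chernoff bound give
$$P\big(Nd(\bar{\mathcal A}_{x,N},\mathcal A_x)>u\big)\le(N+1)^ke^{-u},\qquad P\big(Nd(\bar Y_{j,N},\mu_j)>u\big)\le2e^{-u}.\tag{9}$$
Projecting $\bar Y_{j,N}$ onto $[0,1]$ does not increase its divergence from $\mu_j$. We also note that $M\ge32$, so $\ell>3$.

### D.1 Proof of Lemma 3.2

(i) Let $s=4k/M\le1/(2T)$. It suffices to find a grid challenge satisfying, entrywise,
$$p'\ge(1-s)p,\quad q'\ge(1-s)q,\quad\lambda'\ge(1-s)\lambda,\quad1-\lambda'\ge(1-s)(1-\lambda).\tag{10}$$
Categorical and Bernoulli divergences then increase by at most $-\ln(1-s)\le1/T$. Also $|\lambda'_j-\lambda_j|\le s$, so Gaussian divergences increase by at most $s$.

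*Unknown $\mathcal A$.* Put
$$\bar p=(1-s)p+\tfrac sk\mathbf 1,\qquad\bar q=(1-s)q+\tfrac sk\mathbf 1,\qquad\bar\lambda=(1-s)\lambda+\tfrac s2\mathbf 1 .$$
Then $(\bar q-\bar p)^\top\bar\lambda=(1-s)^2(q-p)^\top\lambda\ge0$.

Let $S_j$ be the partial sums of $\bar p$, let $V$ be uniform on $[0,1)$, and set $Mp'_j=\lfloor MS_j+V\rfloor-\lfloor MS_{j-1}+V\rfloor$. Then $p'$ sums to one, $\mathbb E p'=\bar p$ and $|p'_j-\bar p_j|<1/M$. Independently, round $\bar q$ in the same way, and round each $\bar\lambda_j$ without bias to an adjacent multiple of $1/M$.

Every outcome satisfies (10) strictly, so its entries lie in the ranges required by the grid. By independence,
$$\mathbb E[(q'-p')^\top\lambda']=(\bar q-\bar p)^\top\bar\lambda\ge0 .$$
Some outcome is therefore a challenge.

*Known $\mathcal A$.* Put $\bar\lambda_j=(1-s)\lambda_j+s(\frac14+\frac12\mathbb 1_{\{v_j>0\}})$. Round it to a multiple of $1/M$, upward if $v_j>0$ and downward otherwise. The inequalities for $\lambda'$ in (10) hold strictly. If $v=0$, the grid condition is trivial. Otherwise the entries of $v$ sum to $0$ and its positive entries sum to $1/2$. Thus $v^\top\lambda'\ge v^\top\bar\lambda\ge s/4=k/M$, which gives $\sum_j\lfloor Mv_j\lambda'_j\rfloor\ge0$.

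(ii) For unknown $\mathcal A$, a vertex in layer $j$ records the three integers
$$M\sum_{j'\le j}p_{j'}\in[0,M],\qquad M\sum_{j'\le j}q_{j'}\in[0,M],\qquad M^2\sum_{j'\le j}(q_{j'}-p_{j'})\lambda_{j'}\in[-M^2,M^2].$$
Each of the at most $M^3$ choices of the next triple labels an outgoing edge, provided the sums stay in range. The source is $(0,0,0)$. The sinks are the vertices $(M,M,S)$ of layer $k$ with $S\ge0$. There are $O(kM^4)$ vertices and $O(kM^7)$ edges. For known $\mathcal A$, a vertex records only $\sum_{j'\le j}\lfloor Mv_{j'}\lambda_{j'}\rfloor$, which takes $O(M)$ values. ∎

### D.2 Proof of Lemma 3.3

Suppose the algorithm stops at a round $t$ of epoch $T$ and recommends $a\ne i^*$. Then $g_0=(i^*,\mathcal A_a,\mathcal A_{i^*},\mu)$ is a challenge to $a$. Rounding it by Lemma 3.2 increases $\hat\Lambda_t$ by at most $2t/T\le4\le5\ell$. Hence $\hat\Lambda_t(g_0)>\hat c_t(\delta)-5\ell$.

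Fix $a$ and deterministic values, all below $2T$, of the $k+2$ counts in $\hat\Lambda_t(g_0)$. For these values, the statistic is at most a sum of $k+2$ independent variables of the types in (9). A variable with tail at most $Ke^{-u}$ is stochastically dominated by $\ln K$ plus a standard exponential. Its exponential moment of order $1-\epsilon$ is therefore at most $K/\epsilon$. By Markov's inequality, the sum exceeds $\hat c_t(\delta)-5\ell$ with probability at most
$$\delta\,(\epsilon/M)^{8k}\,M^5\,(2T)^{2k}\,2^k\,\epsilon^{-(k+2)} .$$
There are at most $n(2T)^{k+2}$ choices of $a$ and the counts, and $n2^k(2T)^{3k+2}\le M^{3k+2}$. So an error occurs in epoch $T$ with probability at most $\delta M^{7-5k}\le\delta/M$. These bounds sum to less than $\delta$. ∎

### D.3 Auxiliary Lemmas

The sampling rule does not use the stopping rule, so in the analysis we let it run forever.

**Lemma D.1.** *Let $u,u',p$ be distributions on a finite set, with every entry of $p$ at least $1/M$. Then*
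$$\big(\sqrt{d(u,p)}-\sqrt{d(u',p)}\big)^2\le4\ell^2d(u,u').$$
*The same inequality holds for any three unit-variance Gaussians.*

*Proof.* For Gaussians, $\sqrt d$ is a metric. In the finite case, let $\varphi(y)=2y^2\ln y-y^2+1$, so that $d(u,p)=\sum_jp_j\varphi(\sqrt{u_j/p_j})$. We have $\varphi(y)-(y-1)^2=2y(y\ln y-y+1)\ge0$ and $\varphi'(y)=4y\ln y$. Hence, for $0<y\le\sqrt M$ and $y\ne1$,
$$|(\sqrt\varphi)'(y)|\le\frac{2y\ln y}{y-1}\le2+2\max\{0,\ln y\}\le2\ell .$$
Now $\sqrt{d(u,p)}$ is the Euclidean norm of the vector with entries $\sqrt{p_j}\sqrt{\varphi(\sqrt{u_j/p_j})}$. The triangle inequality bounds the difference of the two norms by $2\ell\|\sqrt u-\sqrt{u'}\|_2\le2\ell\sqrt{d(u,u')}$. ∎

Call epoch $T$ *good* if, for all $x$, $j$ and $1\le N<2T$,
$$Nd(\bar{\mathcal A}_{x,N},\mathcal A_x)\le4k\ell\qquad\text{and}\qquad Nd(\bar Y_{j,N},\mu_j)\le4\ell .$$
Otherwise call it *bad*.

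**Lemma D.2.** *Epoch $T$ is bad with probability at most $M^{-3}$. Suppose it is good, and consider the statistics at any time below $2T$. If all entries of $p$ are at least $1/M$ and $y\in[1/M,1-1/M]$, then*
$$d(\mathcal A_x,p)\le(1+\epsilon)\big(d(\hat{\mathcal A}_x,p)+B_x^X\big),\qquad d(\mu_j,y)\le(1+\epsilon)\big(d(\hat\mu_j,y)+B_j^Z\big).$$
*Both inequalities also hold with the true and estimated parameters exchanged.*

*Proof.* By (9), the failure probability is at most $2nT(2T)^kM^{-4k}+4kTM^{-4}\le M^{-3}$. In a good epoch, Lemma D.1 gives
$$\big(\sqrt{d(\mathcal A_x,p)}-\sqrt{d(\hat{\mathcal A}_x,p)}\big)^2\le\frac{k\beta}{N_x^X+1},\qquad\big(\sqrt{d(\mu_j,y)}-\sqrt{d(\hat\mu_j,y)}\big)^2\le\frac{\beta}{N_j^Z+1}.\tag{11}$$
When a count is zero, (11) holds because both divergences lie in $[0,2\ell]$. Conclude with $(\sqrt u+\sqrt v)^2\le(1+\epsilon)(u+v/\epsilon)$. ∎

For known $\mathcal A$, the categorical terms of a challenge vanish, so the corresponding inequalities are trivial.

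**Lemma D.3.** *If $b\ge3072\,T^*\ell^4$, the pilot selects $i^*$ with probability at least $1-M^{-2}$.*

*Proof.* **Step (P1).** A pull that produces context $j$ increases $\Phi$ by $\zeta=\ln(1+\frac1{N_j^Z+1})$, which lies in $[\frac1{2(N_j^Z+1)},1]$. Let $\bar\zeta$ be the conditional mean of $\zeta$ given the past. Since $e^{-\zeta}\le1-\zeta/2$, the variable $\exp(\sum(\bar\zeta/2-\zeta))$, with the sum over one block, has mean at most one. Except with probability $TM^{-3}$, every block therefore satisfies $\sum\bar\zeta/2\le\sum\zeta+3\ell$.

The last block of arm $x$ has $\sum\zeta<1$. Counts only grow, so the counts at the end of (P1) satisfy
$$\sum_j\frac{\mathcal A_{j,x}}{N_j^Z+1}\le\frac{16\ell}{b}\qquad\text{for every }x .$$
In a good epoch we also have $d(\mu_j,\tilde\mu_j)\le3\beta/(N_j^Z+1)$. For Gaussians, this follows from the definition of a good epoch, or from $d\le2\ell$ when the count is zero. For Bernoulli rewards, use (11) with $y=\tilde\mu_j$ and $d(\hat\mu_j,\tilde\mu_j)\le2/M$. Consequently,
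$$\sum_j\mathcal A_{j,x}d(\mu_j,\tilde\mu_j)\le\frac{48\beta\ell}{b}\le\frac1{2T^*}\qquad\text{for every }x.\tag{12}$$
If $\mathcal A$ is known, (1) and (12) show that $(i,\mathcal A_{i^*},\mathcal A_i,\tilde\mu)$ is not a challenge for any $i\ne i^*$. So the pilot selects $i^*$.

**Step (P2), unknown $\mathcal A$.** Condition on a history up to the end of (P1) for which (12) holds. Fix $i\ne i^*$. Let $\gamma$ be the probability of $E=\{\tilde{\mathcal A}_i^\top\tilde\mu\ge\tilde{\mathcal A}_{i^*}^\top\tilde\mu\}$, and assume $\gamma>0$.

Let $p$ and $q$ be the conditional means of $\tilde{\mathcal A}_{i^*}$ and $\tilde{\mathcal A}_i$ given $E$. Then $q^\top\tilde\mu\ge p^\top\tilde\mu$. By exchangeability, $p$ and $q$ are also the conditional laws of the individual new contexts of the two arms. The conditional joint law of these $2b$ contexts has divergence $\ln(1/\gamma)$ from their product law. Divergence from a product measure is at least the sum of the marginal divergences, so
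$$b\,d(p,\mathcal A_{i^*})+b\,d(q,\mathcal A_i)\le\ln(1/\gamma).$$

Form $\bar p$ and $\bar q$ as in Appendix D.1. Then $(i,\bar p,\bar q,\tilde\mu)$ is a challenge to $i^*$. By Lemma D.1,
$$d(\mathcal A_{i^*},\bar p)\le2d(p,\bar p)+8\ell^2d(p,\mathcal A_{i^*})\le\frac2T+\frac{8\ell^2\ln(1/\gamma)}b,$$
and the same bound holds for $d(\mathcal A_i,\bar q)$. Now (1) and (12) give
$$\frac1{T^*}\le\frac1{2T^*}+\frac2T+\frac{8\ell^2\ln(1/\gamma)}{b}.$$
Since $T\ge b\ge8T^*$, it follows that $\ln(1/\gamma)\ge b/(32\ell^2T^*)\ge3\ell$. The total failure probability is at most $(T+1+n)M^{-3}\le M^{-2}$. ∎

**Lemma D.4.** *Take sums over any initial segment of the game rounds of an epoch with candidate $a$. For every $g\in\mathcal G_a$, on every sample path,*
$$(1-3\epsilon)\max_x\sum_t\hat r_t(x)\le\sum_tU_t(g;X_t,Z_t)+\frac{8\ell}{\epsilon}\big(\ln|\mathcal G_a|+n\ln n\big).$$

*Proof.* For $u\in[0,1]$ we have $e^{-\epsilon u}\le1-\epsilon(1-\epsilon)u$. So the logarithm of the total weight of the challenges falls by at least $\epsilon(1-\epsilon)r_t/(8\ell)$ in round $t$. Comparing the final total weight with the weight of $g$ gives
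$$(1-\epsilon)\sum_tr_t\le\sum_tU_t(g;X_t,Z_t)+\frac{8\ell}\epsilon\ln|\mathcal G_a| .$$

Next let $\eta=\epsilon/(8\ell n)$ and $R=\max_x\sum_t\hat r_t(x)$. We have $\eta\hat r_t(x)\le1$ and $\nu_t\le w_t/(1-\epsilon)$. Using $e^y\le1+y+y^2$ for $y\le1$, the logarithm of the total weight of the arms grows in round $t$ by at most
$$\frac{1}{1-\epsilon}\sum_xw_t(x)\big(\eta\hat r_t(x)+\eta^2\hat r_t(x)^2\big)\le\frac\eta{1-\epsilon}\Big(r_t+\frac\epsilon n\sum_x\hat r_t(x)\Big).$$
Summing gives $\eta R-\ln n\le\frac\eta{1-\epsilon}(\sum_tr_t+\epsilon R)$. Hence $(1-2\epsilon)R\le\sum_tr_t+(\ln n)/\eta$. Multiply by $1-\epsilon$ and combine with the first bound. ∎

### D.4 Proof of Theorem 3.4

Correctness is Lemma 3.3.

**Running time.** Fix $a$ and $i$. Each of $\hat\Lambda_t(g)$, $U_t(g;X_t,Z_t)$ and the cumulative score in (3) is a constant plus a sum of functions of the individual coordinates $p_j,q_j,\lambda_j$. We maintain these functions as tables. They define edge lengths in the graph of Lemma 3.2(ii).

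One pass through the layers minimizes $\hat\Lambda_t$. The weight of a path in (3) is a constant times a product of edge weights. A forward and a backward pass therefore give the total weight and the weight passing through each edge. Combining these over $i$ yields the edge marginals of $\pi_t$, and hence $r_t$. There are fewer than $n^2$ graphs, each with $O(kM^7)$ edges, and $M\le8mt$.

**Sample complexity.** Fix an integer $\bar t$ and put
$$\sigma=\min\{\tau,\bar t\},\qquad\bar\ell=\ln(8m\sigma),\qquad Q=mT^*(1+L).$$
Note that $Q\ge4$ and $mT^*/\epsilon\le9Q$. Let $\mathcal S$ be the set of game rounds $t\le\sigma$ whose candidate is $i^*$. Whether $t\in\mathcal S$ is determined before round $t$. Let $W$ be the sum of $T\ell$ over all bad epochs. By Lemma D.2, $\mathbb E W\le1$.

We bound the expectation of
$$\Xi=\sum_{t\in\mathcal S}\xi_t,\qquad\xi_t=\sum_xw_x^*\,\hat r_t(x)\ge0,$$
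from both sides.

*Step 1: most rounds belong to $\mathcal S$.* Pilots occupy at most $2\epsilon\sigma$ of the first $\sigma$ rounds. An epoch that violates the hypothesis of Lemma D.3 has $T\le CmT^*\ell^5/\epsilon$, and hence $T\le C(mT^*/\epsilon)\ln^5Q$. Epoch lengths double, so their total has the same order. Among the other epochs, those with a wrong candidate have expected total length at most $\sum_TTM^{-2}\le1$. Therefore
$$\mathbb E|\mathcal S|\ge(1-2\epsilon)\,\mathbb E\sigma-C\,\frac{mT^*}\epsilon\ln^5Q.\tag{13}$$

*Step 2: lower bound on $\Xi$.* Call $t\in\mathcal S$ *optimistic* if $D_g(x,z)\le(1+\epsilon)U_t(g;x,z)$ for all $g\in\mathcal G_{i^*}$, $x$ and $z$. This property is determined before round $t$. It holds throughout a good epoch: use Lemma D.2 for an untruncated bonus, and the bound $2\ell$ on the true divergence for a truncated one. So at most $W$ rounds of $\mathcal S$ fail to be optimistic.

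In an optimistic round, (4) and (1) give
$$\mathbb E[\xi_t\mid\text{past}]=\sum_g\pi_t(g)\sum_xw_x^*\sum_z\mathcal A_{z,x}U_t(g;x,z)\ge\frac1{(1+\epsilon)T^*}.$$
Summing over $t\le\bar t$,
$$\mathbb E\,\Xi\ge\frac{\mathbb E|\mathcal S|-\mathbb EW}{(1+\epsilon)T^*}.\tag{14}$$

*Step 3: upper bound on $\Xi$.* We claim that on every sample path,
$$\Xi\le(1+C\epsilon)L+\frac{Cm\bar\ell^4}\epsilon+CW.\tag{15}$$
Round $\sigma$ contributes at most $8n\bar\ell/\epsilon$. So we may assume $\sigma\ge2$ and consider $\mathcal S'=\mathcal S\setminus\{\sigma\}$.

The algorithm did not stop at round $\sigma-1$. Hence the grid of that round contains a challenge $g=(i,p,q,\lambda)$ to $i^*$ with
$$\hat\Lambda_{\sigma-1}(g)\le\hat c_{\sigma-1}(\delta)\le\frac L{1-\epsilon}+\frac{Ck\bar\ell}\epsilon .$$
Round $g$ to the grid of each epoch up to that round by Lemma 3.2. Let $g_t$ be the result for the epoch containing $t$. All the $g_t$ have the same first entry $i$. There are at most $2\bar\ell$ epochs, so Lemma D.4 gives
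$$(1-3\epsilon)\sum_{t\in\mathcal S'}\xi_t\le\sum_{t\in\mathcal S'}U_t(g_t;X_t,Z_t)+\frac{Cm\bar\ell^3}\epsilon.\tag{16}$$

If the epoch of round $\sigma-1$ is bad, the sum on the right is at most $16W$, and (15) follows. Suppose it is good. Rounds in bad epochs contribute at most $8W$. In a good epoch $T$, Lemmas D.2 and 3.2 give
$$U_t(g_t;X_t,Z_t)\le(1+\epsilon)\Big(D_g(X_t,Z_t)+\frac2T\Big)+3\Big(\mathbb 1_{\{X_t\in\{i^*,i\}\}}B^X_{X_t}+B^Z_{Z_t}\Big).$$
The terms $2/T$ sum to at most $4\bar\ell$. The bonuses form harmonic sums for two arms, each with weight $k$, and for $k$ contexts, each with weight one. Their total is at most $Ck\bar\ell^4/\epsilon$. Finally, Lemma D.2 at time $\sigma-1$ gives
$$\sum_{t<\sigma}D_g(X_t,Z_t)=N^X_{i^*}d(\mathcal A_{i^*},p)+N_i^Xd(\mathcal A_i,q)+\sum_jN_j^Zd(\mu_j,\lambda_j)\le(1+\epsilon)\hat\Lambda_{\sigma-1}(g)+\frac{Ck\bar\ell^3}\epsilon .$$
Substituting into (16) and using $\epsilon\le1/8$ proves (15).

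*Step 4: conclusion.* Put $y=\mathbb E\sigma<\infty$. The function $\ln^4$ is concave on $[e^3,\infty)$, so $\mathbb E\bar\ell^4\le\ln^4(8my)$. Combining (13), (14) and (15),
$$y\le(1+C\epsilon)T^*L+C\,\frac{mT^*}{\epsilon}\big(\ln^4(8my)+\ln^5Q\big).\tag{17}$$
Since $\ln^4u\le C\sqrt u$ for $u\ge1$, this implies $y\le CQ^2+CQ^{3/2}\sqrt y$. Hence $y\le CQ^3$ and $\ln(8my)\le C\ln Q$. Insert this into (17), and use $\epsilon L\le\sqrt{mL}$ and $m/\epsilon\le8m+\sqrt{mL}$. We obtain
$$\mathbb E\min\{\tau,\bar t\}\le T^*L+CT^*\big(\sqrt{mL}+m\big)\ln^5Q .$$
Monotone convergence as $\bar t\to\infty$ completes the proof. ∎

## E Proof of Theorem 4.1

We check each part of Appendix D for the modified algorithm.

**Grid.** Boundary tuples are the paths of a second graph. Its vertices record the partial sums of $p$ and $q$, and one bit indicating whether an endpoint of $J_T$ has been used. The running time keeps its order, and $|\mathcal G_a|\le nM^{4k}$. Divergences between points of $J_T$ are at most $2\ell$. So $U_t\le8\ell$, and Lemma D.4 is unchanged.

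Call a tuple with $\lambda\in J_T^k$ *admissible* if it is a challenge or has some $|\lambda_j|=\sqrt\ell$. Every admissible tuple can be rounded to $\mathcal G_a$. For a challenge, apply Appendix D.1 through the affine map. Otherwise, round $p$ and $q$ as there, and round $\lambda$ to the nearest values allowed in a boundary tuple. In both cases $|\lambda'_j-\lambda_j|\le2s\sqrt\ell$. Thus Lemma 3.2(i) holds for $y\in J_T$, with $2\ell/T$ in place of $1/T$ in its last inequality.

**Correctness.** Let $\Pi$ be the coordinatewise projection onto $J_T$. For $a\ne i^*$, the tuple $(i^*,\mathcal A_a,\mathcal A_{i^*},\Pi\mu)$ is admissible. Rounding it increases $\hat\Lambda_t$ by at most $2+4\ell\le5\ell$. Moreover, $d(\Pi\bar Y_{j,N},\Pi\mu_j)\le d(\bar Y_{j,N},\mu_j)$. The proof in Appendix D.2 therefore applies to every $\mu\in\mathbb R^k$.

**Sample complexity.** Under the uniform allocation every context has positive probability. A tuple of small cost is then close to $(\mathcal A_{i^*},\mathcal A_i,\mu)$ and cannot be a challenge. Hence $T^*<\infty$.

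Next, $v_{\min}=\min_j(\mathcal Aw^*)_j$ is positive. If $(\mathcal Aw^*)_j=0$, the nonzero row $j$ of $\mathcal A$ is not constant, so $\mathcal A_{j,i}\ne\mathcal A_{j,i^*}$ for some $i$. Changing $\mu_j$ alone would then give a challenge of cost zero under $w^*$, contradicting $T^*<\infty$.

Let $T_1$ be the first epoch with
$$\sqrt\ell\ge\|\mu\|_\infty+\sqrt{2/(T^*v_{\min})}.$$
It does not depend on $\delta$. From epoch $T_1$ on, $\mu\in J_T^k$. So Lemma D.2 holds for all $y\in J_T$, and Lemma D.3 holds as stated, with the same proofs. In these epochs every boundary tuple satisfies
$$\sum_xw^*_xD_g(x)\ge v_{\min}\big(\sqrt\ell-\|\mu\|_\infty\big)^2/2\ge1/T^*,$$
as genuine challenges do.

In Appendix D.4, declare all epochs before $T_1$ bad and their rounds non-optimistic. This adds an instance-dependent constant to $\mathbb EW$ and to the loss in (13). Step 2 is otherwise unchanged.

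In Step 3, project the vector $\lambda$ of $g$ onto $J_T$ before rounding to the grid of epoch $T$. The intervals increase with $T$, so the result is admissible. In a good epoch, the projection does not increase $D_g$, because $\mu\in J_T^k$. The rounding losses now total $O(\bar\ell^2)$, which (15) absorbs.

Thus (17) holds with $\max\{T^*,1\}$ in place of $T^*$ in its second term and in $Q$, and with an additional instance-dependent constant. Step 4 then gives the stated bound. ∎
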